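# Minimax Exponents for Testing Significance, Homogeneity and Dominance of Quantile Treatment Effects in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small a departure from no effect, from a constant effect, or from first-order stochastic dominance can be detected in a quantile treatment effect process when the covariates enter nonparametrically. Treatment is randomized, and the $d$ covariates have a known density bounded above and below on a cube. The conditional quantiles have Hölder smoothness $s>0$ in the covariates and $\kappa\ge2$ in the quantile level, and the effect depends only on the level. For each hypothesis we find the exact exponent of the minimax separation rate in the supremum norm. For significance and homogeneity it equals $1/2$ if and only if $s\ge d/(2\kappa-2)$. Dominance requires $s\ge d/4$ in addition. When $s<d/(4\kappa-6)$, a test based on pairs of nearby observations detects effects polynomially smaller than the minimax estimation error. The tests of significance and homogeneity adapt to unknown smoothness, and their size is controlled without smoothness conditions. For these two hypotheses we also find the exponent when the effect varies smoothly with the covariates.

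**Keywords:** quantile treatment effect, conditional stochastic dominance, minimax testing, nonparametric quantile regression.

## 1 Introduction

Quantile treatment effects describe how an intervention changes each part of an outcome distribution (Doksum, 1974). Three questions are routinely asked of them: whether there is any effect, whether it is the same at all quantiles, and whether it is nonnegative at all quantiles. Koenker and Xiao (2002) and Chernozhukov and Fernández-Val (2005) developed tests for linear conditional quantile models. Qu and Yoon (2015) removed linearity. Their Kolmogorov–Smirnov tests are built on a local linear quantile process, which with $d$ covariates converges no faster than $n^{-2/(4+d)}$.

To eliminate the smoothing bias from these tests, Qu and Yoon assume that the treated and untreated quantile functions have the same curvature in the covariates. The effect is thus taken to be simpler than the two functions of which it is the difference. How much of the curse of dimensionality does a simple effect remove? For means in a randomized experiment it removes all of it, since a constant effect is estimated by a difference of sample means. Conditional quantiles do not average in this way.

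We answer the question for all three hypotheses in a randomized experiment in which the effect depends on the quantile level but not on the covariates. Let the conditional quantiles have Hölder smoothness $s>0$ in the covariates and $\kappa\ge2$ in the level. The case $\kappa=2$ corresponds to Lipschitz conditional densities. Let the covariate density be known and bounded above and below on $[0,1]^d$. Define

$$
\alpha=\frac{s}{2s+d},\qquad \bar d=\frac{d}{\min(s,1)},\qquad \rho^*=\kappa\,\frac{1+(\bar d+3)\alpha}{4\kappa+\bar d-1}. \tag{1}
$$

We show that the smallest uniformly detectable departure is $n^{-\rho+o(1)}$. For significance and homogeneity the exponent is

$$
\rho_S=\rho_H=\min\Big\{\frac12,\ \max(\kappa\alpha,\rho^*)\Big\}, \tag{2}
$$

and for dominance it is

$$
\rho_D=\min\Big\{\frac12,\ \frac{4s}{4s+d},\ \kappa\alpha\Big\}. \tag{3}
$$

These formulas have three implications. First, randomization does not remove the curse of dimensionality. With Lipschitz densities, each of the three hypotheses can be tested with the parametric exponent if and only if $s\ge d/2$.

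Second, the hypotheses differ in difficulty, although the usual procedures treat them as functionals of a single estimated process. Dominance can be polynomially harder than the other two. When it is, an effect can be detected even though it is far smaller than the best possible worst-case estimation error.

Third, the exponent $\rho^*$ is not a function of $s/d$ and $\kappa$ alone, and its form changes at $s=1$. It is attained by counting pairs of observations that are close in both covariates and outcome.

The tests that attain (2) do not use the smoothness indices or the covariate density. We also extend (2) to effects with Hölder smoothness $\gamma\ge s$ in the covariates. We do not determine the dominance exponent in that larger model.

This paper is related to work on estimation. Lee (2003) and Qu, Yoon and Perron (2024) study partially linear quantile models. Kallus and Oprescu (2023) bound the error in learning conditional quantile treatment effects, with a remainder that includes the squared error of the fitted quantiles. Givens, Reeve, Liu and Reluga (2024) give bounds for a related contrast, and Zhang, Liu and Zhang (2026) apply higher-order corrections to unconditional quantile effects. Kennedy, Balakrishnan, Robins and Wasserman (2024) obtain minimax rates for conditional mean effects.

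It is also related to work on testing. Delgado and Escanciano (2013) test conditional dominance, and Jain and Luedtke (2026) test conditional distributional effects. Neykov, Balakrishnan and Wasserman (2021) obtain minimax rates for conditional independence under total variation separation. Juditsky and Nemirovski (2002) study tests of positivity in Gaussian noise. To our knowledge, these works do not give the separation rates for the present problems.

Several of our techniques have known sources. Pair statistics and second-moment lower bounds are classical (Ingster and Suslina, 2003). Testing homogeneity by scanning over shifts follows Ding, Feller and Miratrix (2016), and our pilot estimator uses signs in the spirit of Dümbgen and Johns (2004). The exponent $4s/(4s+d)$ is that of quadratic functionals (Bickel and Ritov, 1988). Our truncation of multilinear terms follows Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). Random regression functions with constant variance, and decompositions of the design into small clusters, appear in Shen, Gao, Witten and Han (2020). Signals that share their low-order translation invariants come from multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020).

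Section 2 states the testing problems and Section 3 constructs the tests. Section 4 gives the main results. Section 5 treats effects that vary with the covariates, Section 6 relates the results to estimation, and Section 7 concludes. Appendix A proves the main results, using lemmas from Appendix B.

We use the following notation. The Hölder ball $\mathcal H^t(L)$ consists of the functions whose derivatives of order at most $\lceil t\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder continuous with exponent $t-\lceil t\rceil+1$ and constant $L$. The letters $c$ and $C$ denote positive constants. We write $a\asymp b$ if $c\le a/b\le C$. We write $a\lesssim b$ if $a\le C(\log n)^Cb$, so this symbol ignores logarithmic factors. Finally, $a_+=\max(a,0)$.

## 2 The issue of interest

We observe $n$ independent copies of $(X,D,Y)$, where $X\in[0,1]^d$ is a covariate, $D\in\{0,1\}$ is the treatment and $Y$ is the outcome. Write $F_a(\cdot|x)$, $f_a(\cdot|x)$ and $Q_a(\cdot|x)$ for the distribution function, density and quantile function of $Y$ given $X=x$ and $D=a$. Except in Section 5, the model is

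$$
Q_1(\tau|x)=Q_0(\tau|x)+\delta(\tau),\qquad \tau\in(0,1),\ x\in[0,1]^d, \tag{4}
$$

with $Q_0$ and $\delta$ unknown. Departures from a hypothesis are measured on a fixed interval $\mathcal T=[\lambda_1,\lambda_2]$, where $0<\lambda_1<\lambda_2<1$.

**Example 1 (Significance).** The hypothesis $H_S$ states that $\delta=0$ on $(0,1)$. The departure is $\Delta_S=\sup_{\mathcal T}|\delta|$.

**Example 2 (Homogeneity).** The hypothesis $H_H$ states that $\delta$ is constant on $(0,1)$, so that treatment is a location shift. The departure is $\Delta_H=\inf_{u\in\mathbb R}\sup_{\mathcal T}|\delta-u|$.

**Example 3 (Conditional stochastic dominance).** The hypothesis $H_D$ states that $\delta\ge0$ on $(0,1)$. The departure is $\Delta_D=\sup_{\mathcal T}(-\delta)_+$.

Fix a class of distributions and a hypothesis. The *risk* of a test at separation $\theta$ is its largest rejection probability under the hypothesis, plus its largest acceptance probability when the departure is at least $\theta$. We call $\rho$ the *minimax exponent* if the smallest risk at separation $n^{-e}$ tends to zero for every $0<e<\rho$ and tends to one for every $e>\rho$.

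## 3 The tests

Use the first half of the sample as a pilot sample. Divide the rest into $N=\lceil\log^2n\rceil$ blocks of common size $n'\asymp n/N$. Let $\mathcal G=\{1/n,\dots,(n-1)/n\}$ and $W_i=1-2D_i$.

### 3.1 Significance and homogeneity

**STEP 1.** Given $(s,L)$, put $r=6n^{-\alpha}\log n$. Partition $[0,1]^d$ into cubes of side $\asymp n^{-1/(2s+d)}$. Fix a finite subset of $\mathcal H^s(L)$ that is an $r/6$-net in the supremum norm. For $\tau\in\mathcal G$, let $\hat q_\tau$ be the first member $q$ of the net such that, among the untreated pilot observations in every cube,

- the fraction with $Y_i\le q(X_i)-r/3$ is below $\tau$, and
- the fraction with $Y_i\le q(X_i)+r/3$ is above $\tau$.

Set $\hat q_\tau=0$ if there is no such member. Do this for the first $\lceil\log n\rceil$ pairs in a fixed enumeration of all $(s,L)$ with $s$ a positive rational and $L$ a positive integer.

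**STEP 2.** For each pilot curve $\hat q_\tau$, compute in each block

$$
S=\sum_iW_i\,1(Y_i\le\hat q_\tau(X_i)).
$$

Next take powers of two $\ell\in[n^{-3},1]$ and $n^{-1}\le v\le R\le1$. A *box* is a set

$$
\{(x,y):x\in\mathcal C,\ kv<y-\hat q_\tau(x)\le(k+1)v\},
$$

where $\mathcal C$ is a dyadic cube of side $\ell$ and $k$ is an integer with $-R\le kv<R$. In each block, let $V$ be the number of pairs $i<i'$ that lie in a common box. Let $T$ be the sum of $W_iW_{i'}$ over those pairs.

**STEP 3.** A block *votes* through $S$ if $|S|>4\sqrt{n'}$, and through $T$ if $T>4\sqrt V$. Reject $H_S$ if more than half of the blocks vote through the same statistic. Reject $H_H$ if, for every $u\in[-n,n]$, this test rejects when $Y_i$ is replaced by $Y_i-uD_i$.

**Remark 1** The pilot locates a conditional quantile only to within $r$, so $S$ sees the effect averaged over levels in a window of width about $r$. An effect that oscillates inside this window can cancel out of $S$. Two observations with nearly equal covariates have nearly the same pilot error, which allows $T$ to detect such an effect.

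### 3.2 Dominance

Here STEP 1 is run with the true $(s,L)$, and $\kappa$ and the covariate density $f_X$ are known.

**STEP 4.** Reject $H_D$ if, for some $\tau\in\mathcal G$, we have $S<-4\sqrt{n'}$ in more than half of the blocks.

When $\kappa>2$, a shallow violation may be masked by positive values of $\delta$ at nearby levels. To correct for this, put

$$
\theta=n^{-\rho_D},\qquad w=\theta^{1/\kappa}\log^2n,\qquad \omega=w\log n,\qquad \eta=\exp(\sqrt{\log n}). \tag{5}
$$

Call $P(t)=\sum_{0\le k<\kappa}p_k(t-\tau)^k$ *admissible at* $\tau$ if $-\omega^2\le p_0\le-\eta^2\theta$, $|p_1|\le\omega$, and $|p_k|\le2L$ for $k\ge2$. For $\tau'\in\mathcal G$ and $q=\hat q_{\tau'}$, define

$$
A(x)=F_0(q(x)|x)-\tau',\qquad B_l(x)=\partial_y^lF_1(q(x)|x),
$$

$$
\mu_0=\int(F_1-F_0)(q(x)|x)\,dx,\qquad \mu_{k,l}=\int A^kB_l\,dx.
$$

Lemma B.4 gives estimates of these integrals from one block. Let $\hat\mu_0$ and $\hat\mu_{k,l}$ be their medians over the blocks. Let $c_{k,l}$ be the coefficient of $u^k$ in $P(\tau'+u)^l/l!$, and set

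$$
\hat M(P,\tau')=\hat\mu_0+\sum_{1\le l<\kappa/2}\ \sum_kc_{k,l}\,\hat\mu_{k,l}.
$$

**STEP 5.** Also reject $H_D$ if some $\tau\in\mathcal G$ within $1/n$ of $\mathcal T$ meets both of the following conditions:

- its statistic satisfies $|S|\le n'w$ in more than half of the blocks;
- some $P$ admissible at $\tau$ has $|\hat M(P,\tau')|\le\eta\theta$ for all $\tau'\in\mathcal G$ with $|\tau'-\tau|\le w$.

**Remark 2** STEP 5 rejects when the data agree with a local polynomial for $\delta$ that is negative at $\tau$. All of these tests are designed to establish rates. We have not optimized their constants or their computational cost.

## 4 Asymptotic properties

Fix $s>0$, $\kappa\ge2$, $L\ge2$, and a compact interval $\mathcal T^+\subset(0,1)$ whose interior contains $\mathcal T$.

**Assumption 1** $D$ is a fair coin independent of $X$. The density of $X$ satisfies $1/L\le f_X\le L$ on $[0,1]^d$.

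**Assumption 2** For $a=0,1$ and every $x$, we have $f_a(\cdot|x)\le L$, and $Q_a(\cdot|x)\in\mathcal H^\kappa(L)$ on $\mathcal T^+$.

**Assumption 3** $Q_0(\tau|\cdot)\in\mathcal H^s(L)$ for every $\tau\in\mathcal T^+$.

Let $\mathcal P$ be the class of distributions that satisfy (4) and Assumptions 1–3 with a given $f_X$. The outcome may have unbounded support and no moments. A known assignment probability bounded away from zero and one can be reduced to Assumption 1 by discarding observations at random.

**Theorem 1 (Tests of significance and homogeneity)** *Let $J_n=O(n\log^4n)$ be the number of statistics in STEP 2.*

1. *If $D$ is a fair coin independent of $(X,Y)$, the significance test rejects with probability at most $J_ne^{-N/3}$. The same bound holds for the homogeneity test if $D$ is a fair coin independent of $(X,Y-uD)$ for some $|u|\le n$. No other condition is needed.*
2. *For every $s>0$, $\kappa\ge2$, $L\ge2$ and $0<e<\rho_S$, both tests have risk tending to zero over $\mathcal P$ at separation $n^{-e}$.*

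**Theorem 2 (Test of dominance)** *For every $0<e<\rho_D$, the test in STEPS 4–5 has risk tending to zero over $\mathcal P$ at separation $n^{-e}$. If $\kappa=2$, STEP 4 alone suffices, so $f_X$ need not be known.*

The next result shows that these exponents cannot be improved, even by tests that know $s$, $\kappa$, $L$ and $f_X$.

**Theorem 3 (Lower bounds)** *Let $j\in\{S,H,D\}$ and $e>\rho_j$. The smallest risk over $\mathcal P$ of any test of $H_j$ at separation $n^{-e}$ tends to one.*

**Corollary 1 (Minimax exponents)** *Over $\mathcal P$, the minimax exponents are given by (2) and (3). In particular:*

1. *$\rho_S=\rho_H=1/2$ if and only if $s\ge d/(2\kappa-2)$.*
2. *$\rho_D=1/2$ if and only if $s\ge\max\{d/4,\ d/(2\kappa-2)\}$.*
3. *$\rho_D<\rho_S$ if and only if $s<d/(4\kappa-6)$ or $4s/(4s+d)<\min(1/2,\kappa\alpha)$.*

The table gives some values. Here $\alpha$ is the usual exponent for estimating an $s$-smooth regression function.

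| $(s,\kappa,d)$ | $\alpha$ | $\rho_D$ | $\rho_S=\rho_H$ |
|---|---|---|---|
| $(2,2,4)$ | $1/4$ | $1/2$ | $1/2$ |
| $(2,2,8)$ | $1/6$ | $1/3$ | $17/45$ |
| $(1,2,4)$ | $1/6$ | $1/3$ | $13/33$ |
| $(1,6,10)$ | $1/12$ | $2/7$ | $1/2$ |

**Remark 3** The terms in (2) and (3) have separate sources. An effect of height $n^{-\kappa\alpha}$ can oscillate within the resolution of the pilot. Pairs of observations detect such oscillations down to height $n^{-\rho^*}$. They cannot reveal whether the effect crosses zero, because this can depend on phases that no group of bounded size identifies. The term $4s/(4s+d)$ arises because undetected variation in $Q_0$ fills in a shallow negative dip of $\delta$.

**Remark 4** Theorem 3 also applies to any model that contains $\mathcal P$. It therefore limits tests at a fixed covariate value in fully nonparametric models, even when the two quantile functions have equal curvature.

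## 5 Effects that vary with the covariates

Replace $\delta(\tau)$ in (4) by $\delta(\tau|x)$. Suppose that $\delta(\tau|\cdot)\in\mathcal H^\gamma(L)$ for all $\tau\in\mathcal T^+$, where $s\le\gamma<\infty$. Keep Assumptions 1–3 and call the resulting class $\mathcal P_\gamma$. The hypotheses are now imposed at every $x$, and the departures are maximized over $x$. Thus $H_H$ states that the effect is a function of the covariates alone.

**Theorem 4 (Covariate-dependent effects)** *Over $\mathcal P_\gamma$, the minimax exponent for both $H_S$ and $H_H$ is*

$$
\min\Big\{\frac{\gamma}{2\gamma+d},\ \max(\kappa\alpha,\rho^*_\gamma)\Big\},\qquad \rho^*_\gamma=\kappa\,\frac{1+(\bar d+3)\alpha}{4\kappa+\bar d-1+\kappa d/\gamma}.
$$

The tests used here depend on the smoothness parameters but not on $f_X$. The exponent equals $\alpha$ when $\gamma=s$, and tends to (2) as $\gamma\to\infty$.

## 6 Connection to estimation

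An estimate of $\delta$ yields a test of dominance. Theorem 3 therefore gives the following bound.

**Corollary 2** *For every $e>\rho_D$,*

$$
\liminf_{n\to\infty}\ \inf_{\hat\delta}\ \sup_{\mathcal P}\ \Pr\Big(\sup_{\mathcal T}|\hat\delta-\delta|\ge n^{-e}/2\Big)\ge\frac12.
$$

For example, let $\kappa=2$ and $s<d/2$. No estimator of the effect process has a uniform error exponent above $2s/(2s+d)$. Yet significance and homogeneity can be tested with the strictly larger exponent $\rho^*$.

## 7 Conclusion

We have found the minimax exponents for three standard hypotheses on a quantile treatment effect process, in a randomized experiment with nonparametric controls and an effect that depends only on the quantile level. For significance and homogeneity we have also allowed the effect to vary with the covariates. The factors of order $n^{o(1)}$ remain open. So does the dominance exponent when the effect varies with the covariates, or when $\kappa>2$ and the covariate density is unknown.

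## Appendix A. Proof of Main Results

Except in the size bound of Theorem 1, $n$ is large and all bounds are uniform over the class. Fix a compact interval $\mathcal T'$ with $\mathcal T\subset\operatorname{int}\mathcal T'$ and $\mathcal T'\subset\operatorname{int}\mathcal T^+$. Assumption 2 gives $1/L\le\partial_\tau Q_a\le L$ on $\mathcal T^+$. Hence $F_a(\cdot|x)\in\mathcal H^\kappa(C)$ on $Q_a(\mathcal T^+|x)$, and there $f_a$ is Lipschitz and at least $1/L$.

If $t=F_0(y|x)\in\mathcal T'$, then $y+\delta(t)=Q_1(t|x)$. For every real $u$ it follows that

$$
F_1(y+u|x)-F_0(y|x)=F_1\big(Q_1(t|x)+u-\delta(t)\,\big|\,x\big)-t. \tag{A.1}
$$

This quantity has the sign of $u-\delta(t)$. Its modulus lies between $c\min(|u-\delta(t)|,1)$ and $L|u-\delta(t)|$.

In the upper bounds we condition on a pilot sample that satisfies Lemma B.2. Then $|F_0(\hat q_\tau(x)|x)-\tau|\le Lr$ for $\tau\in\mathcal G\cap\mathcal T'$. Writing $\Gamma=F_0-F_1$, we have

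$$
ES=\frac{n'}2\int\Gamma(\hat q_\tau(x)|x)f_X(x)\,dx,\qquad \operatorname{Var}S\le n'.
$$

By (A.1), for $\tau$ within $o(1)$ of $\mathcal T$ and $0<a\le1$,

$$
\pm\delta\ge a\ \text{ on }[\tau-Lr,\tau+Lr]\quad\Longrightarrow\quad\pm ES\ge cn'a. \tag{A.2}
$$

An event that has probability at least $0.9$ in each block occurs in more than half of the blocks with probability at least $1-e^{-cN}$. This permits union bounds over polynomially many events, which we use without further comment.

Finally, for $\theta=n^{-e}$ and $w=\theta^{1/\kappa}$, define

$$
\Xi_n(e)=\frac{n^2\theta^4\,n^{-\alpha d/s}(wn^\alpha)^{\bar d}}{n^{-\alpha}w}
=n^{\,1+(\bar d+3)\alpha-e(4\kappa+\bar d-1)/\kappa}. \tag{A.3}
$$

The last exponent has the sign of $\rho^*-e$.

**Proof of Theorem 1.** Under the condition in part 1, the $W_i$ are independent random signs given all the $(X_i,Y_i)$ and the pilot sample. Conditionally, $S$ and $T$ have mean zero, $ES^2\le n'$ and $ET^2=V$. Each vote therefore has probability at most $1/16$. Hoeffding's inequality and a union bound give $J_ne^{-N/3}$. The homogeneity test rejects only if the significance test rejects at the true shift. This proves part 1.

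For part 2 we may assume that $(s,L)$ is among the pairs in STEP 1. Indeed, the classes are nested after $L$ is enlarged, and $\rho_S$ is continuous in $s$. Put $\theta=n^{-e}$ and $w=\theta^{1/\kappa}$.

Fix $|u|\le n$, replace $Y$ by $Y-uD$, and write $\delta$ for $\delta-u$. This changes neither the pilot nor any bound on derivatives. We show that if $\sup_{\mathcal T}|\delta|\ge\theta$, then some statistic receives a block's vote with probability tending to one.

**Step 1 (Localization).** Let $\varrho=\max(w,8Lr)$. Start at a point of $\mathcal T$ where $|\delta|\ge\theta$. Whenever there is a point within distance $\varrho$ at which $|\delta|$ is more than twice as large, move there. There are $O(\log n)$ moves. We stop at a point $t_0$ within $o(1)$ of $\mathcal T$ such that $\bar\theta=|\delta(t_0)|\ge\theta$ and $|\delta|\le2\bar\theta$ on $[t_0-\varrho,t_0+\varrho]$. On this interval, Lemma B.1 gives

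$$
|\delta'|\le C\bar\theta/w. \tag{A.4}
$$

Let $\tau$ be a grid point nearest to $t_0$, and let $q=\hat q_\tau$. If $|\delta|\ge\bar\theta/2$ throughout $[t_0-2Lr,t_0+2Lr]$, then (A.2) and $e<1/2$ show that $S$ receives the vote.

Otherwise, $\delta$ changes by at least $\bar\theta/2$ over a distance of at most $2Lr$. Then $\bar\theta\le Cr$, and (A.4) gives $w\le Cr$. Thus $e\ge\kappa\alpha$, and so $e<\rho^*$. We treat this case in Steps 2 and 3.

**Step 2 (Choice of scale).** Fix a small $\varepsilon>0$ and let $v_j=2Lr\,n^{-j\varepsilon}$. Say that $(t,t')$ has rank $j$ if both points are within $v_0+\dots+v_j$ of $t_0$ and

$$
|t-t'|\le v_j,\qquad|\delta(t)-\delta(t')|\ge4^{-j}\bar\theta/2.
$$

A pair of rank zero exists. By (A.4), a pair of rank $j$ requires $4^jv_j\ge cw$. Hence $j\le2/\varepsilon$ and $v_j\ge cw$.

Take a pair $(t_1,t_2)$ of the largest possible rank $j$. Moving either point by at most $v_{j+1}$ changes $\delta$ by less than $4^{-j-1}\bar\theta/2$. Therefore

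$$
\delta(t_2')-\delta(t_1')\ \text{ has a fixed sign and modulus at least }c\bar\theta\quad\text{if }|t_i'-t_i|\le v_{j+1},\ i=1,2. \tag{A.5}
$$

Choose powers of two with

$$
v\asymp v_{j+1}/\log n,\qquad \ell\asymp r^{1/s}(v/r)^{1/\min(s,1)},\qquad R\asymp r\log n. \tag{A.6}
$$

The functions $Q_0(t_i|\cdot)-q$ belong to $\mathcal H^s(2L)$ and are bounded by $Cr$. By Lemma B.1, they vary by at most $Cv$ on a cube $\mathcal C$ of side $\ell$. For each such cube we can therefore choose multiples $u_1,u_2$ of $v$ such that $|u_i|\le R$, $|u_1-u_2|\le Cv_j$, and

$$
|F_0(q(x)+u_i|x)-t_i|\le Cv\le v_{j+1}\qquad(x\in\mathcal C).
$$

If $t=F_0(y|x)$ is within $8Lr$ of $t_0$, then (A.1) and the Lipschitz continuity of $f_1$ give

$$
\Gamma(y|x)=f_1(Q_1(t_0|x)|x)\,\delta(t)+o(\bar\theta).
$$

Combining this with (A.5),

$$
\Big|\int_{\mathcal C}\big\{\Gamma(q(x)+u_2|x)-\Gamma(q(x)+u_1|x)\big\}f_X(x)\,dx\Big|\ge c\,\theta\ell^d. \tag{A.7}
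$$

**Step 3 (Power).** For a box $\mathsf b$, let $\pi(\mathsf b)$ be its probability and let $\mu(\mathsf b)=E[W1_{\mathsf b}]$. Up to sign, the integral in (A.7) is twice a sum of at most $Cn^\varepsilon\log n$ values $\mu(\mathsf b)$. Apply the Cauchy–Schwarz inequality and sum over the cubes. This gives the first of the bounds

$$
ET=\binom{n'}2\sum_{\mathsf b}\mu(\mathsf b)^2\gtrsim n^{2-\varepsilon}\ell^d\theta^2,\qquad
EV=\binom{n'}2\sum_{\mathsf b}\pi(\mathsf b)^2\le Cn^2\ell^dRv. \tag{A.8}
$$

The second follows from the bounds on the densities. The variance formula for U-statistics, together with $n'\max\pi(\mathsf b)\le C\sqrt{EV}$, gives

$$
\operatorname{Var}T\le EV+n'^3\sum_{\mathsf b}\mu(\mathsf b)^2\pi(\mathsf b)\le EV+C\,ET\sqrt{EV}. \tag{A.9}
$$

Now $\ell^d\asymp r^{d/s}(v/r)^{\bar d}$, with $\bar d\ge1$ and $v\gtrsim wn^{-\varepsilon}$. Consequently

$$
\frac{(ET)^2}{EV}\gtrsim\frac{n^{2-2\varepsilon}\ell^d\theta^4}{Rv}\gtrsim n^{-(\bar d+1)\varepsilon}\,\Xi_n(e).
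$$

For small $\varepsilon$ this grows polynomially. Since $\theta^4/(Rv)\le n$, the second inequality also shows that $\ell\ge n^{-3}$. The choices (A.6) are thus among those in STEP 2. By Chebyshev's and Markov's inequalities, $\Pr(T>4\sqrt V)\to1$.

Taking $u=0$ proves the claim for $H_S$.

If $\Delta_H\ge\theta$, the argument applies at every $u$ in a grid of $[-n,n]$ with mesh $n^{-3}$. For each observation, the selected statistic involves at most $2n+1$ thresholds for $Y_i$. Within a block, it is therefore constant for shifts in $[u,u+n^{-3}]$ with probability $1-O(1/n)$. A union bound over the grid proves the claim for $H_H$. ∎

**Proof of Theorem 2.** Use the notation (5), and note that $r=o(w)$ and $\omega^\kappa\lesssim\theta$. With $q=\hat q_{\tau'}$, define

$$
M(P,\tau')=\int\big\{F_1\big(q(x)+P(\tau'+A(x))\,\big|\,x\big)-F_0(q(x)|x)\big\}\,dx.
$$

By (A.1), the integrand has the sign of $P-\delta$ at the point $\tau'+A(x)$, and has comparable modulus. Also, $|A|\le Lr$.

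**Step 1 (Accuracy of $\hat M$).** Suppose that $|\delta(\tau)|\le Cw$, that $P$ is admissible at $\tau$, and that $|\tau'-\tau|\le w$. The coefficient of $u^k$ in $P(\tau'+u)$ is $O(\omega^{(2-k)_+})$. Thus $|P(\tau'+A)|\le C\omega^2$ and $|c_{k,l}|\le C\omega^{(2l-k)_+}$. Taylor's formula gives

$$
M(P,\tau')=\mu_0+\sum_{1\le l<\kappa/2}\sum_kc_{k,l}\,\mu_{k,l}+O(\omega^\kappa).
$$

By Lemma B.4, with probability tending to one,

$$
|\hat M(P,\tau')-M(P,\tau')|\lesssim\theta \tag{A.10}
$$

for all such $\tau$, $\tau'$ and $P$.

**Step 2 (Size).** Let $\delta\ge0$. Then $ES\ge0$, so STEP 4 rejects with probability at most $ne^{-N/3}$. By (A.2), with probability tending to one, every $\tau$ that meets the first condition of STEP 5 has $|\delta(\tau)|\le Cw$. Thus (A.10) applies at these points.

Let $P$ be admissible at such a $\tau$. On $|t-\tau|\le2w$ we can write $P-\delta=\tilde P+O(w^\kappa)$, where $\tilde P$ is a polynomial of degree less than $\kappa$ and $\tilde P(\tau)\le-\eta^2\theta$. Let $t^*$ maximize $|\tilde P|$ on $|t-\tau|\le w$. By equivalence of norms on polynomials, $|\tilde P'|\le C|\tilde P(t^*)|/w$ on $|t-\tau|\le2w$.

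Choose $\tau'\in\mathcal G$ within $1/n$ of $t^*$ and within $w$ of $\tau$. Since $r=o(w)$, the function $P-\delta$ has a fixed sign and modulus at least $\eta^2\theta/2$ on $[\tau'-Lr,\tau'+Lr]$. Hence $|M(P,\tau')|\ge c\eta^2\theta$. By (A.10), $|\hat M(P,\tau')|>\eta\theta$, so STEP 5 does not reject.

**Step 3 (Power).** If $\Delta_D\ge n^{-e}$, some grid point $\tau$ within $1/n$ of $\mathcal T$ has $\delta(\tau)\le-2\eta^2\theta$. Recall that $\delta'$ is Lipschitz. There are three cases.

- If $|\delta'(\tau)|>\omega$, then $\delta\le\delta(\tau)$ at all distances between $w$ and $2w$ from $\tau$ in the direction of descent.
- If $|\delta'(\tau)|\le\omega$ and $\delta(\tau)<-\omega^2$, then $\delta\le\delta(\tau)/2$ on $|t-\tau|\le w$.
- Otherwise, the Taylor polynomial $P$ of $\delta$ at $\tau$ is admissible.

In the first two cases STEP 4 rejects with probability tending to one, by (A.2).

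In the third case $|ES|\le Cn'\omega^2$, so the first condition of STEP 5 holds with probability tending to one. Moreover, $|M(P,\tau')|\le Cw^\kappa\lesssim\theta$ whenever $|\tau'-\tau|\le w$. By (A.10), STEP 5 rejects.

When $\kappa=2$ the third case cannot occur, because $\omega^2<\eta^2\theta$. ∎

**Proof of Theorem 3.** We construct one prior on the hypothesis and another on distributions with departure $\gtrsim n^{-e}$. We show that the two marginal laws of the sample have total variation distance tending to zero. The logarithmic factors are absorbed by first decreasing $e$ slightly.

We may take $f_X=1$. Indeed, with probability tending to one, rejection sampling turns $\lceil2Ln\rceil$ observations from the uniform design into $n$ observations from the design $f_X$.

**Step 1 (A family of distributions).** Let $I\subset(0,1)$ be a compact interval whose interior contains $\mathcal T^+$. Let $\chi$ be smooth, compactly supported in $(0,1)$, and equal to one on $I$. For a function $g$ on $[0,1]^d$ and a function $U$ supported in $\mathcal T$, define on $y\in[0,1]$

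$$
F_0(y|x)=y+g(x)\chi(y),\qquad F_1(y|x)=F_0(y|x)+U(y+g(x)). \tag{A.11}
$$

Suppose that $g\in\mathcal H^s(c)$ and $U\in\mathcal H^\kappa(c)$ for a small $c$. Then $Q_0(\tau|x)=\tau-g(x)$ on $\mathcal T^+$, and $F_1=\Lambda\circ F_0$ with $\Lambda(t)=t+U(t)$. The distribution belongs to $\mathcal P$, and

$$
\delta(\Lambda(t))=-U(t). \tag{A.12}
$$

Let $\varphi$ be the tensor product hat function convolved with a smooth, symmetric, compactly supported density. It is smooth, nonnegative and compactly supported, and satisfies

$$
\sum_{k\in\mathbb Z^d}\varphi(z-k)=1,\qquad\sum_{k\in\mathbb Z^d}k\,\varphi(z-k)=z. \tag{A.13}
$$

Put $\xi_h(x)=\sum_kG_k\,\varphi(x/h-k)$, where the *coefficients* $G_k$ are independent and have a common smooth density on $\mathbb R$ supported in $[-1,1]$. Then $\xi_h\in\mathcal H^s(Ch^{-s})$.

Fix $\tau_0$ in the interior of $\mathcal T$. Let $\psi_0\ge0$ be smooth, supported in $[-2,2]$, and equal to one on $[-1,1]$. Let $\psi_1\ge0$ be smooth, supported in the interior of $\mathcal T$, and equal to one near $\tau_0$.

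**Step 2 (The exponent $1/2$).** Take $g=0$, and compare $U=0$ with $U=n^{-e}\psi_1$. By (A.12), all three departures are at least $n^{-e}/2$. The chi-square distance for one observation is $O(n^{-2e})$, which settles the case $e>1/2$.

**Step 3 (The exponent $4s/(4s+d)$ for $H_D$).** Let $h\asymp n^{-2/(4s+d)}$ and $\epsilon=h^s/\log n$. Let $\Phi(\cdot\,;z)$ be the distribution function of $\sum_kG_k\varphi(z-k)$. It is periodic in $z$. It is also jointly smooth, as one sees by conditioning on all coefficients except one with positive weight. Hence

$$
g(x)=\epsilon\{2\Phi(\xi_h(x);x/h)-1\}
$$

belongs to $\mathcal H^s(C/\log n)$ and is uniform on $[-\epsilon,\epsilon]$ for every $x$.

For the alternative, use this $g$ together with

$$
U(t)=-c_1\psi_1(t)\{(t-\tau_0)^2-\epsilon^2/3\},
$$

where $c_1>0$ is small. Then $\Delta_D\ge c_1\epsilon^2/3$.

For the null, use $g=0$ and $\bar U(t)=EU(t+g(x))$, where the expectation is over the random $g$ above. If $|t-\tau_0|\le2\epsilon$, then $\bar U(t)=-c_1(t-\tau_0)^2$. Elsewhere $\bar U$ is an average of nonpositive values. Thus $H_D$ holds.

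The likelihood ratio for one observation is $1+u_g$, where $|u_g|\le C\epsilon$. At every sample point, $u_g$ has mean zero over $g$. Let $\tilde g$ be an independent copy of $g$, and for each cube $\mathcal C$ of side $h$ put $Z_{\mathcal C}=nE_{\rm null}[u_gu_{\tilde g}1(X\in\mathcal C)]$. These variables have mean zero and are bounded by $Cnh^d\epsilon^2=o(1)$. By Lemma B.5, the chi-square distance $\chi_n^2$ between the two laws of the sample satisfies

$$
1+\chi_n^2\le E\exp\Big(\sum_{\mathcal C}Z_{\mathcal C}\Big)\le\exp(Cn^2h^d\epsilon^4)\to1.
$$

**Step 4 (Conditioning).** The remaining constructions use

$$
g=\epsilon_1\xi^{(1)}_{h_1}+\epsilon_2\xi^{(2)}_{h_2},
$$

with two independent fields. Here $h_2\le h_1\asymp n^{-1/(2s+d)}$, $\epsilon_1=h_1^s/\log n$, and $0\le\epsilon_2\le h_2^s/\log n$. The prior on $g$ is the same under the null and the alternative.

Call an observation *inner* if $Y\in I$. This event has probability $|I|$ for all $g$ and $U$. Given $g$, an inner observation has density $1+DU'(y+g(x))$ relative to the uniform law on $[0,1]^d\times\{0,1\}\times I$. Outside $I$, the conditional density of $Y$ is

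$$
1+g(x)\chi'(y)=\sum_{i=1}^2\sum_k\tfrac12\varphi(x/h_i-k)\{1+2\epsilon_iG^{(i)}_k\chi'(y)\}.
$$

Attach to each outer observation the latent label $(i,k)$ of its mixture component. Let $\mathcal F$ record the outer observations, their indices and their labels. The law of $\mathcal F$ does not depend on $U$.

Given $\mathcal F$, the coefficients are independent. The density of $G^{(i)}_k$ at $t$ is proportional to its prior density times $e^{\mathcal L(t)}$, where

$$
\mathcal L(t)=\sum\log\{1+2\epsilon_it\chi'(Y)\}
$$

and the sum runs over the observations with label $(i,k)$.

Since $\int\chi'=0$, Bernstein's inequality gives the following with probability tending to one. Every label has at most $Cnh_1^d$ observations, and for every label

$$
\Big|\sum\chi'(Y)\Big|\le Cnh_1^d\epsilon_1+\sqrt{nh_1^d}\,\log n.
$$

As $nh_1^d\epsilon_1^2\asymp\log^{-2}n$, each derivative of $\mathcal L$ is then bounded on $[-1,1]$ by a constant depending only on its order. The same is therefore true of the conditional densities.

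From now on we condition on such an $\mathcal F$. Integration by parts in a bounded number of coefficients then produces only constant factors and no boundary terms.

**Step 5 (The exponent $\max(\kappa\alpha,\rho^*)$ for $H_S$ and $H_H$).** Let $e>\max(\kappa\alpha,\rho^*)$, $w=n^{-e/\kappa}$ and $\theta'=w^\kappa/\log n$. If $s\ge1$, take $h_2=h_1$. If $s<1$, take $h_2=(wn^\varepsilon)^{1/s}$ for a small $\varepsilon>0$. Put $\epsilon_2=h_2^s/\log n$. Both $w/\epsilon_1$ and $w/\epsilon_2$ are polynomially small.

Compare $U=0$ with $U(t)=\theta'\psi_0^{(m)}((t-\tau_0)/w)$, where $m>d$ is a large fixed integer. Under the latter, $\Delta_S\ge\Delta_H\ge c\theta'$.

Let $n_I\le n$ be the number of inner observations, and let $\zeta=g-\tilde g$, where $\tilde g$ is a conditionally independent copy of $g$. The conditional chi-square distance satisfies

$$
1+\chi_n^2\le E\exp\Big(\sum_{\mathcal C}Z_{\mathcal C}\Big),\qquad Z_{\mathcal C}=\frac{n_I\theta'^2}{w}\int_{\mathcal C}K(\zeta(x)/w)\,dx.
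$$

Here the cubes have side $h_1$, and $K$ is $(2|I|)^{-1}$ times the autocorrelation of $\psi_0^{(m+1)}$. In particular, $K$ is the $m$-th derivative of a smooth, compactly supported function. Also, $|Z_{\mathcal C}|\le Cn^{2\alpha}w^{2\kappa-1}=o(1)$.

Add a common amount to those coefficients of $\xi^{(1)}$ that affect $g(x)$. By (A.13), this moves $\zeta(x)$ at speed $\epsilon_1$. Integrating by parts $m$ times in this direction gives $|EK(\zeta(x)/w)|\le C(w/\epsilon_1)^m$. Hence $\sum|EZ_{\mathcal C}|\to0$ if $m$ is large.

For $x\ne x'$, there is a bounded direction in the coefficients of $\xi^{(2)}$ that fixes $\zeta(x)$ and moves $\zeta(x')$ at a speed

$$
\sigma\ge c\,\epsilon_2\min(1,|x-x'|/h_2).
$$

If no coefficient affects both points, move all those that affect $x'$ at unit speed. Otherwise, move each coefficient $k$ that affects either point at speed $\langle k-x/h_2,\ x'-x\rangle/|x'-x|$, and use (A.13).

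The set of relevant coefficient values on which $K(\zeta(x)/w)\ne0$ has volume at most $Cw/\epsilon_1$. Integrating by parts either zero times or $m$ times, we obtain

$$
\big|E\,K(\zeta(x)/w)K(\zeta(x')/w)\big|\le C\frac{w}{\epsilon_1}\min\{1,(w/\sigma)^m\}.
$$

Put $\ell=h_2w/\epsilon_2$. Integration over $x$ and $x'$ gives

$$
\sum_{\mathcal C}EZ_{\mathcal C}^2\le C\,\frac{n^2\theta'^4}{w\epsilon_1}\big\{\ell^d+(w/\epsilon_2)^m\big\}. \tag{A.14}
$$

For both choices of $h_2$, the contribution of $\ell^d$ is $\lesssim n^{\varepsilon d/s}\,\Xi_n(e)$. This tends to zero for small $\varepsilon$. The other contribution tends to zero for large $m$. Lemma B.5 now gives $\chi_n^2\to0$.

**Step 6 (The exponent $\kappa\alpha$ for $H_D$).** Let $e>\kappa\alpha$, define $w$ and $\theta'$ as in Step 5, and take $\epsilon_2=0$. Choose an integer $K_1>1/(e/\kappa-\alpha)$ and distinct odd primes $p_1,p_2>K_1$. Let

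$$
c_0=-\min_u(\cos p_1u-\cos p_2u).
$$

Since $p_2$ is odd, $\cos p_1u=-1$ and $\cos p_2u=1$ cannot hold together. Hence $c_0<2$. Define

$$
U_\pm(t)=-\theta'\psi_0\Big(\frac{t-\tau_0}{\epsilon_1}\Big)\big\{c_0+\cos(p_1t/w)\pm\cos(p_2t/w)\big\}.
$$

Both functions belong to $\mathcal H^\kappa(C/\log n)$. We have $U_-\le0$, so $H_D$ holds for $U_-$. At odd multiples of $\pi w$ within $\epsilon_1$ of $\tau_0$, we have $U_+=(2-c_0)\theta'$. Thus $\Delta_D\ge c\theta'$ for $U_+$.

Let $J=[\tau_0-4\epsilon_1,\tau_0+4\epsilon_1]$, and choose $a_n=C\theta'/w\ge\sup|U'_\pm|$. Split the inner density as

$$
\{1-a_nD1_J(y)\}+D1_J(y)\{a_n+U'_\pm(y+g(x))\}.
$$

Call an observation *marked* if it comes from the second component. The joint law of the marks, the unmarked inner observations and the covariates of the marked observations depends neither on $g$ nor on the sign. Reveal all of them.

Link two marked observations if some coefficient affects $g$ at both of their covariate values. Linked observations are within $Ch_1$ of each other. The expected number of marked observations in a ball of radius $Ch_1$ is at most

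$$
Cnh_1^da_n\epsilon_1\le Cn^\alpha w^{\kappa-1}\le Cn^{\alpha-e/\kappa}.
$$

The probability that some connected cluster has more than $K_1$ points is therefore at most $Cn\cdot n^{K_1(\alpha-e/\kappa)}\to0$.

Different clusters are conditionally independent. For a cluster $x_1,\dots,x_k$ with $k\le K_1$, the outcomes have density

$$
E\prod_{i=1}^k\{1+U'_\pm(y_i+g(x_i))/a_n\} \tag{A.15}
$$

relative to the uniform law on $J^k$. As a function of $t=y_i+g(x_i)$, each factor is a sum of terms

$$
b_l\big((t-\tau_0)/\epsilon_1\big)\exp(\mathrm i\,lt/w),\qquad l\in\{0,\pm p_1,\pm p_2\},
$$

where each $b_l$ has bounded derivatives of every order. Changing the sign in $U_\pm$ changes only the signs of the terms with $l=\pm p_2$.

The difference between the two versions of (A.15) thus contains only products with an odd number of such terms. The total frequency of such a product is $k_1p_1+k_2p_2$, with $k_2$ odd and $|k_2|\le K_1<p_1$. This is a nonzero integer.

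Add a common amount to all the coefficients that affect the cluster. The phase of each such product moves at speed at least $\epsilon_1/w$, while its amplitude has bounded derivatives. After $m$ integrations by parts, the difference of the densities is at most $C(w/\epsilon_1)^m$. There are at most $n$ clusters, so the total variation distance tends to zero for large $m$. ∎

**Proof of Corollary 1.** The exponents follow from Theorems 1–3. We have $\kappa\alpha\ge1/2$ exactly when $s\ge d/(2\kappa-2)$, and $\rho^*>\kappa\alpha$ exactly when $s<d/(4\kappa-6)$. The latter condition implies $\kappa\alpha<1/2$. Finally, if $\kappa\alpha<1/2$, then

$$
\rho^*<\frac{\kappa+(\bar d+3)/2}{4\kappa+\bar d-1}\le\frac12.
$$

The three statements follow. ∎

**Proof of Theorem 4.**

**Step 1 (Lower bounds).** In Steps 2 and 5 of the proof of Theorem 3, write $\theta'$ for the amplitude of $U$ and $w$ for its width, with $w=1$ in Step 2. Multiply $U$ by $\phi((x-x_0)/b)$, where $x_0$ is an interior point, $\phi$ is a smooth bump with $\phi(0)=1$, and $b=(\theta'\log n)^{1/\gamma}$. By the implicit function theorem,

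$$
\delta(\tau|x)=w\,\Psi\Big(\frac{\tau-\tau_0}{w},\ \frac{\theta'}{w}\phi\Big(\frac{x-x_0}{b}\Big)\Big)
$$

for a fixed function $\Psi$ with bounded derivatives and $\Psi(\cdot,0)=0$. Hence $\delta(\tau|\cdot)\in\mathcal H^\gamma(C/\log n)$.

The departures at $x_0$ are unchanged. The chi-square distance in Step 2 and the bound (A.14) are both multiplied by $Cb^d$. This gives the lower bounds for $e>\gamma/(2\gamma+d)$ and for $e>\max(\kappa\alpha,\rho^*_\gamma)$.

**Step 2 (The tests).** Let $e$ be below the stated exponent, and put $\theta=n^{-e}$ and $w=\theta^{1/\kappa}$. Choose powers of two $b\asymp(\theta/\log^2n)^{1/\gamma}$ and $b'\asymp b/\log n$.

For $H_S$, let $\mathcal N=\{0\}$. For $H_H$, let $\mathcal N$ consist of the polynomials in $x$ of degree less than $\gamma$ whose coefficients are multiples of $1/n$ bounded by a large constant. On any cube of side $b$, every member of $\mathcal H^\gamma(L)$ is within $Cb^\gamma$ of one of these polynomials.

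For $P\in\mathcal N$ and each dyadic cube of side $b'$, compute $S$ and $T$ from the observations in that cube, with $Y_i$ replaced by $Y_i-D_iP(X_i)$. Use $T$ only if $e\ge\kappa\alpha$. In that case take $v\in[wn^{-2\varepsilon},r]$, with $\ell$ and $R$ as in (A.6). Since $e/\gamma<1/(2s+d)$, we have $\ell\le b'$. A block votes if

$$
|S|>n'b'^d\theta/\log n\qquad\text{or}\qquad T>n^{2-2\varepsilon}b'^d\ell^d\theta^2.
$$

Reject if there is a dyadic cube $\mathcal B$ of side $b$ such that, for every $P\in\mathcal N$, some statistic from a subcube of $\mathcal B$ receives a majority.

The first threshold dominates $\sqrt{n'b'^d}$, because $e<\gamma/(2\gamma+d)$. For small $\varepsilon$ the second dominates $\sqrt{EV}$, because $EV\le Cn^2b'^d\ell^dRv$ and $b^d\,\Xi_n(e)$ grows polynomially when $e<\rho^*_\gamma$.

**Step 3 (Size and power).** Under the null, for each $\mathcal B$ some $P$ leaves a location shift of size $O(b^\gamma)$. For this $P$ we have $|ES|\le Cn'b'^db^\gamma$. Using pilots with $\tau\in\mathcal T'$ only, the Lipschitz continuity of the density gives $|\mu(\mathsf b)|\le C\ell^dvb^\gamma$. Hence $ET\le Cn^2b'^d\ell^dRv\,b^{2\gamma}$. If $\varepsilon<\alpha$, both means are of smaller order than their thresholds. By (A.9), the size tends to zero.

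Under the alternative, choose $\mathcal B$ containing a point at which the departure is at least $\theta$, and fix $P$. Apply the localization in the proof of Theorem 1 to $\max_{x\in\mathcal B}|\delta(t|x)-P(x)|$. It yields $t_0$, $\bar\theta\ge\theta$, and a maximizer $x_0\in\mathcal B$. On the subcube of side $b'$ containing $x_0$, Lemma B.1 gives

$$
\delta(t|x)-P(x)=\delta(t|x_0)-P(x_0)+o(\bar\theta),\qquad|t-t_0|\le\varrho.
$$

Apply Steps 1–3 of that proof to $\delta(\cdot|x_0)-P(x_0)$ on this subcube. Errors of order $o(\bar\theta)$ do not affect (A.2) or (A.7). We obtain either $|ES|\ge cn'b'^d\theta$ or $ET\gtrsim n^{2-\varepsilon}b'^d\ell^d\theta^2$. In each case the mean dominates the threshold. A union bound over $\mathcal N$ completes the proof. ∎

**Proof of Corollary 2.** Reject $H_D$ when $\inf_{\mathcal T}\hat\delta<-n^{-e}/2$. Each of the two error probabilities is at most the supremum in the statement. Now apply Theorem 3. ∎

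## Appendix B. Auxiliary Lemmas

The first lemma is a standard interpolation inequality.

**Lemma B.1** *Suppose that $u$ differs by a constant from a member of $\mathcal H^t(C)$, and that $|u|\le\mu$ on a cube of side $\ell\le1$, where $\ell^t\le\mu$. Then on that cube*

$$
|u(x)-u(x')|\le C\mu\,(|x-x'|/\ell)^{\min(t,1)}.
$$

**Proof.** For $t\le1$ this is the Hölder condition. For $t>1$, the Taylor polynomial of $u$ is bounded by $\mu+C\ell^t$ on the cube. By equivalence of norms, its gradient is at most $C\mu/\ell$. That gradient differs from $\nabla u$ by at most $C\ell^{t-1}\le C\mu/\ell$. ∎

The next lemma controls the pilot estimator.

**Lemma B.2** *Under Assumptions 1–3, with probability tending to one, $\|\hat q_\tau-Q_0(\tau|\cdot)\|_\infty\le r$ for all $\tau\in\mathcal G\cap\mathcal T'$.*

**Proof.** Write $Q=Q_0(\tau|\cdot)$. The expected number of untreated pilot observations in each cube is of order $n^{2\alpha}$. By Bernstein's inequality, outside an event of probability $Ce^{-c\log^2n}$, the following holds for all cubes and all these $\tau$. The fraction with $Y\le Q-r/6$ is below $\tau$, and the fraction with $Y\le Q+r/6$ is above $\tau$.

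A member of the net within $r/6$ of $Q$ then meets the conditions of STEP 1. If instead $\|q-Q\|_\infty>r$, apply Lemma B.1 with $\ell=r^{1/s}$. It shows that $q-Q$ has a fixed sign and modulus at least $r/2$ on one of the cubes. Such a $q$ fails the conditions. ∎

In Lemmas B.3 and B.4 we use the notation of Section 3.2 and work in $\mathcal P$. We condition on the event in Lemma B.2, and assume that $\tau'\in\mathcal G\cap\mathcal T'$ and $|\delta(\tau')|\le Cw$. Put $w_j=2^{-js/\kappa}$.

**Lemma B.3** *There are constants $j_0$ and $K_2$ with the following property. Let $j\ge j_0$ and $w_j^\kappa\ge\theta$. On every dyadic cube of side $2^{-j}$, polynomials of degree at most $K_2$ approximate $A$ with error $\lesssim w_j^\kappa$, and approximate $B_l$ with error $\lesssim w_j^{\kappa-l}$ for $1\le l<\kappa$.*

**Proof.** Fix $a\in\{0,1\}$, and let $Q^{(k)}(x)=\partial_\tau^kQ_a(\tau'|x)$ for $1\le k<\kappa$. Take a finite difference in $\tau$ with step $w_j$ that is exact for polynomials of degree less than $\kappa$. It approximates $Q^{(k)}$ within $Cw_j^{\kappa-k}$, and as a function of $x$ it belongs to $\mathcal H^s(Cw_j^{-k})$. Its Taylor polynomial on the cube therefore approximates $Q^{(k)}$ within $Cw_j^{\kappa-k}$.

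A first difference with step $2^{-j\min(s,1)/2}$ shows that $Q^{(1)}$ varies on the cube by at most a constant times this step. Expand $1/Q^{(1)}$ in a geometric series about its value at the center. A bounded number of terms gives error $O(2^{-js})$. Thus $1/Q^{(1)}$ has a polynomial approximation of bounded degree with error $Cw_j^{\kappa-1}$.

The function $R_k(x)=\partial_y^kF_a(Q_a(\tau'|x)|x)$ is a polynomial in $1/Q^{(1)},Q^{(2)},\dots,Q^{(k)}$. It therefore has such an approximation with error $Cw_j^{\kappa-k}$.

Let $u=q-Q_a(\tau'|\cdot)$. Then $u\in\mathcal H^s(C)$ and $|u|\le Cw\lesssim w_j$. With $R_0=\tau'$, Taylor's formula gives, for $0\le l<\kappa$,

$$
\partial_y^lF_a(q(x)|x)=\sum_{l\le k<\kappa}R_k(x)\frac{u(x)^{k-l}}{(k-l)!}+O(w^{\kappa-l}).
$$

Replacing $R_k$ by its approximation costs $Cw_j^{\kappa-k}w^{k-l}$. Then replacing $u$ by its Taylor polynomial costs $Cw_j^\kappa$. All these errors are $\lesssim w_j^{\kappa-l}$. ∎

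The following lemma supplies the estimates used in STEP 5.

**Lemma B.4** *For fixed $k\ge0$ and $1\le l<\kappa/2$, one block yields estimates $\tilde\mu_0$ and $\tilde\mu_{k,l}$ such that both*

$$
\tilde\mu_0-\mu_0\qquad\text{and}\qquad\theta^{(2l-k)_+/\kappa}(\tilde\mu_{k,l}-\mu_{k,l})
$$

*have root mean square $\lesssim\theta$.*

**Proof.** Let $\tilde\mu_0$ be the average of $-2W_i1(Y_i\le q(X_i))/f_X(X_i)$. It is unbiased, and its standard deviation is $\lesssim n^{-1/2}\le\theta$.

**Step 1 (Construction).** Put $\beta=1/\kappa$, $\lambda=d/s$ and $\nu=1/\rho_D$. By (3),

$$
\nu\ge2,\qquad\nu\ge1+\lambda/4,\qquad\nu\ge(\lambda+2)\beta. \tag{B.1}
$$

Let $\Pi_j(x,x')$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree at most $K_2$ on the dyadic cubes of side $2^{-j}$. It is bounded by $C2^{jd}$, and vanishes unless $x$ and $x'$ share a cube.

Choose a bounded function $\phi_l$ supported in $[-1,1]$ with $\int\phi_l(u)u^i\,du=(l-1)!\,1(i=l-1)$ for $0\le i\le\kappa$. Let $\hat A_j(x)$ and $\hat B_j(x)$ be the sample averages of, respectively,

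$$
\frac{2(1-D)}{f_X(X)}\Pi_j(x,X)\{1(Y\le q(X))-\tau'\},\qquad
\frac{2D}{f_X(X)}\Pi_j(x,X)\,w_j^{-l}\phi_l\Big(\frac{Y-q(X)}{w_j}\Big).
$$

Define the *level* $z$ of $j$ by $2^{-js}=\theta^z$. For $\hat A$, use all $j$ with $\beta\le z\le1$. For $\hat B$, use all $j\ge j_0$ with $z\le1$. Here $j_0$ is enlarged, if necessary, so that the windows in $Y$ stay within $Q_1(\mathcal T^+|x)$.

Write $\nabla\hat A_j=\hat A_j-\hat A_{j-1}$, except that $\nabla\hat A_j=\hat A_j$ at the lowest level. Define $\nabla\hat B_j$ in the same way. Lemma B.3, Taylor's formula and $|A|\le Lr\lesssim\theta^\beta$ give

$$
|E\nabla\hat A_j|\lesssim\theta^z,\qquad|E\nabla\hat B_j|\lesssim\theta^{(1-l\beta)z}.
$$

Split the block into $k+1$ equal parts, and compute one factor of

$$
\int\nabla\hat B\,\prod_{i=1}^k\nabla\hat A\ dx
$$

from each part. Let $z_0$ be the level of $\nabla\hat B$, and let $z_1,\dots,z_k$ be the levels of the other factors. Define $\tilde\mu_{k,l}$ as the sum of these integrals over all levels that satisfy

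$$
(2l-k)_+\beta+(1-l\beta)z_0+\sum_{i=1}^kz_i\le1. \tag{B.2}
$$

In the rest of the proof, every term includes the factor $\theta^{(2l-k)_+\beta}$.

**Step 2 (Bias).** Without the restriction (B.2), the sum of the means telescopes. It equals $\mu_{k,l}$ with $A$ and $B_l$ replaced by their approximations at the highest level. The resulting error is $\lesssim\theta+\theta^{1-l\beta}\theta^{2l\beta}\lesssim\theta$. Each term excluded by (B.2) has mean $\lesssim\theta$, and there are $O(\log^{k+1}n)$ terms. The bias is therefore $\lesssim\theta$.

**Step 3 (Variance).** In a retained term, write each factor as its mean plus noise. It suffices to bound the contribution in which a nonempty set $\mathcal S\subset\{0,\dots,k\}$ of factors is noise and the others are means. Let $m=|\mathcal S|-1$, and let $Z$ be the sum of the levels in $\mathcal S$ other than the largest.

In the positive semidefinite order, the covariance kernel of a factor is at most the second-moment kernel of one summand divided by the sample size. This order is preserved under products of kernels. The latter kernel vanishes unless its arguments share a cube of side $2^{1-j}$. It is $\lesssim\theta^{\nu-\lambda z}$ for an $A$ factor, and $\lesssim\theta^{\nu-\lambda z-(2l-1)\beta}$ for the $B$ factor.

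On integrating the product of these kernels, the volume of the smallest cube cancels the largest level. The variance is thus $\lesssim\theta^E$, where

$$
E=\begin{cases}(m+1)\nu-\lambda Z,&0\notin\mathcal S,\\[2pt](m+1)\nu-\lambda Z-(2l-1)\beta+2k'\beta,&0\in\mathcal S,\end{cases}
$$

and $k'=(2l-m)_+$. In the second case we used that the prefactor and the $A$ factors outside $\mathcal S$ have combined exponent at least $k'\beta$.

If $m=0$, then $E\ge\nu\ge2$. If $m\ge1$, then $2l-1-2k'\le m-1$, so $E\ge2$ follows from

$$
\lambda Z+2+(m-1)\beta\le(m+1)\nu. \tag{B.3}
$$

By the second inequality in (B.1), this holds whenever $Z\le(m+1)/4$. There are three cases.

- If $0\notin\mathcal S$ or $k'\ge l$, then (B.2) shows that the levels in $\mathcal S$ sum to at most one. Hence $Z\le m/(m+1)\le(m+1)/4$.
- If $0\in\mathcal S$ and $m\ge3$, then $Z\le\sum_{i\ge1}z_i\le1\le(m+1)/4$.
- Otherwise $0\in\mathcal S$, $m=2$ and $l=1$. Let $z^*$ be the largest level in $\mathcal S$. Then (B.2) gives $Z\le1-(1-\beta)z^*$. Since $z^*\ge Z/2$, we get $Z\le2/(3-\beta)$.

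In the last case, $Z\le3/4$ if $\beta\le1/3$. If $\beta>1/3$, then $Z\le4/5\le1/2+\beta$, and (B.1) gives

$$
3\nu\ge2(1+\lambda/4)+(\lambda+2)\beta\ge\lambda Z+2+\beta.
$$

This proves (B.3) in every case. ∎

The last lemma bounds the exponential moments in the lower bounds.

**Lemma B.5** *Let the variables $Z_{\mathcal C}$ be divided into $K_3$ families, each consisting of independent variables. If $|Z_{\mathcal C}|\le1/K_3$ for all $\mathcal C$, then*

$$
\log E\exp\Big(\sum_{\mathcal C}Z_{\mathcal C}\Big)\le\sum_{\mathcal C}|EZ_{\mathcal C}|+K_3\sum_{\mathcal C}EZ_{\mathcal C}^2.
$$

**Proof.** Apply Hölder's inequality across the families. Within each family, use independence and $e^u\le1+u+u^2$ for $|u|\le1$. ∎

In our applications, cubes that are more than a fixed number of side lengths apart involve disjoint sets of independent coefficients. A periodic coloring of the cubes then gives the required families, with $K_3$ constant.
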